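# The Value of a Noisy Census in Contract Design for Federated Learning With Multi-Dimensional Private Information

Claude

*Autonomous unpublished manuscript*

***Abstract*— A server that knows how many users of each type it faces, but not who is who, can recruit them without paying information rent. We determine how much measurement noise this conclusion tolerates. There are $N$ users with $d$-dimensional types, and the server holds an unlabeled list of these types, each perturbed by independent noise of size $\sigma$. The value of the list is all or nothing. Below a critical scale, the server's minimum cost tends to its complete information level. Above that scale, no Bayesian mechanism with bounded rewards does asymptotically better than with the prior alone. The scale is $N^{-1/2}$ for $d=1$, $\sqrt{\log N/N}$ for $d=2$, and $N^{-1/d}$ for $d\ge3$. Dominant-strategy mechanisms have the same threshold in every dimension except two, the case of private cost and delay. There, throughout the range $\log\log N\ll N\sigma^2\ll\log N$, Bayesian mechanisms attain the complete information cost while dominant-strategy mechanisms gain nothing. The server can then verify a user's type but cannot estimate it. The proof compares the census with a Gaussian experiment through Fourier duality and a multi-scale decoder.**

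***Index Terms*— Federated learning, multi-dimensional contract, information asymmetry, surplus extraction, shuffling, phase transition.**

## I. Introduction

### A. Background and Motivations

A federated learning server must pay users whose training costs and communication delays it cannot observe. Ding, Fang, and Huang [1] studied this problem at three levels of information. The server may know every user's type (*complete information*), the number of users of each type (*weakly incomplete information*), or only the prior (*strongly incomplete information*). With IID data, they found that the counts are as good as complete information and that the prior is not.

This suggests that the server should take an anonymous census before contracting. However, costs and delays are continuous quantities. They are measured with error, and noise may be added deliberately to protect users. A real census therefore lies between the two kinds of incomplete information, which raises three questions:

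- *How accurate must a census be to remove information rents?*
- *How does the answer depend on the dimension of the private information?*
- *Does it matter whether truthful reporting must be a dominant strategy?*

### B. Contributions

- *A sharp threshold in every dimension.* We identify the noise scale at which the server's minimum cost moves from the complete information level to the prior-only level (Theorems 1 and 3). The model allows hard deadlines, non-IID data, and non-convex accuracy losses, and it needs no single-crossing condition.
- *A separation peculiar to two dimensions.* For $d=2$, there is a range of noise levels in which the census has its full value for Bayesian mechanisms and no value for dominant-strategy mechanisms (Theorem 3). For $d\ne2$, the two classes share one threshold.
- *A Gaussian comparison for shuffled counts.* On an $M\times M$ grid with about $\lambda$ users per cell, the counts can be simulated from a Gaussian observation with error $e^{-\Omega(\lambda)}\log M$ (Theorem 2). Approximating cell by cell would cost $e^{-\Omega(\lambda)}M^2$, which is useless in the range where the separation occurs.

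One gap remains. For $d=2$, we locate the dominant-strategy threshold only up to a factor $\sqrt{\log\log N}$ in $\sigma$.

### C. Related Work

The power of exact counts was recognized by Piketty [2] and is studied further in [3], [4]. Tzamos and Wilkens [5] price each bidder against a posterior computed from the other bids and an unlabeled list of priors. Crémer and McLean [6] extract all surplus from correlated types, under different conditions for the two solution concepts. Robert [7] showed that limited liability defeats such extraction near independence. Section III adapts these ideas. To our knowledge, no earlier work determines the noise level at which a census loses its value.

Work on privacy amplification by shuffling [8]–[10] hides a user in a component shared by the output laws of different inputs. With vanishing noise, distant types may share no such component. We use a local form of the blanket decomposition of [8].

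The closest probabilistic results ask whether deleting a point from an infinite perturbed lattice can be detected [11], [12]. Our verifier is a linear statistic of the kind used in [11]. For $d\ge3$, we adapt the path-shifting argument of Peres and Sly [12], with unpredictable paths in the style of [13], [14]. Our matching bound uses the path counting of planted matching [15]. Fan, Wee, and Yang [16] analyze geometric matching posteriors for $d=1$ and leave $d\ge2$ open.

The main new argument is Theorem 2. It is related to the Kosterlitz–Thouless transition [17], [18] and to synchronization on grids [19]. It borrows Gaussian rounding [20], Dirac's gauge-covariant phase factors [21], Bałaban's block averages [22], and scale-by-scale correction of isolated errors [23]. Everything we need from these ideas is proved below.

**TABLE I. Comparison With the Literature**

| Ref. | Unlabeled data | Incentives | Question |
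|---|---|---|---|
| [1]–[4] | exact counts | yes | implementation |
| [5] | list of priors | yes | worst-case revenue ratio |
| [8]–[10] | randomized records | no | worst-case privacy |
| [11], [12] | perturbed lattice | no | detecting a deletion |
| This paper | records with vanishing noise | yes | thresholds for verification, estimation, and cost |

## II. System Model

### A. Users' Types

The types $\theta_1,\dots,\theta_N$ are drawn independently from a known prior $F$ on $\Theta=[0,1]^d$. Its density satisfies $0<f_-\le f\le f_+<\infty$. The dimension $d$ is fixed.

### B. Users' Payoff

The server chooses a deadline $\tau$ from a finite set. It gives user $i$ a task $x_i$ from a finite set and a reward $r_i\in[-\bar r,\bar r]$, where $\bar r\ge2$ is fixed. Three measurable functions describe training:

- $\alpha(\theta,\tau,x)\in\{0,1\}$ indicates whether the user delivers on time.
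- $c(\theta,\tau,x)\in[0,1]$ is the user's cost, and is continuous in $\theta$.
- $q(\theta,\tau,x)\in[0,1]^D$ is the user's contribution, and vanishes when $\alpha=0$.

The user's payoff is $\alpha r-c$. There is an idle task $0$ with $\alpha=1$, $c=0$, and $q=0$.

### C. Server's Cost

Given an accuracy loss $\Phi$ that is continuous in its second argument, the server's cost is

$$\mathbb E\Big[\Phi\Big(\tau,\frac1N\sum_i q(\theta_i,\tau,x_i)\Big)+\frac1N\sum_i\alpha(\theta_i,\tau,x_i)\,r_i\Big].$$

The objective of [1] has this form when data sizes and rewards are measured in units of $1/N$. The type is then a marginal cost and a delay, the task is a data size, and $q$ is the delivered data. A second coordinate of $q$ can record the data-weighted non-IID degree.

### D. The Census

The server privately observes the multiset

$$Y=\{y_1,\dots,y_N\},\qquad y_i=\theta_i+\sigma Z_i,$$

where $0<\sigma=\sigma_N\to0$. The $Z_i$ are independent of each other and of the types. They have a common bounded density $\kappa$ with $\mathbb E|Z|^{d+1}<\infty$ and $\kappa\ge\kappa_0>0$ on some cube $[-\rho,\rho]^d$. Gaussian, Laplace, and uniform noise all qualify.

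### E. Contract Formulation

A mechanism maps $Y$ and the reported types to a lottery over $(\tau,(x_i,r_i)_i)$.

**Definition 1 (Feasibility).** A mechanism is *individually rational* (IR) if every type has nonnegative expected payoff under truthful reporting. It is *Bayesian incentive compatible* (BIC) if truth maximizes every type's expected payoff when the others are truthful. It is *dominant-strategy incentive compatible* (DSIC) if truth maximizes the payoff, in expectation over the lottery, for every $Y$ and all reports of the others.

**Problem 1.** Find the infimum $W_N^{B}$ of the server's cost over IR and BIC mechanisms, and the infimum $W_N^{D}\ge W_N^B$ over IR and DSIC mechanisms.

Throughout, $C$ and $\eta$ are positive constants that may change from line to line and do not depend on $N$ or $\sigma$. Total variation distance is written $\mathrm{TV}$.

## III. Contract Design Under Different Levels of Information

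This section reduces Problem 1 to statistical questions about the *view* $V=(\theta_{-i},Y)$, which is what the server knows apart from user $i$'s report. Let $P_\theta$ be the law of $V$ given $\theta_i=\theta$, and $P_A$ its law given $\theta_i\in A$.

### A. Benchmark Scenarios

For complete information, define

$$w_{\rm com}=\inf_{\tau,\pi}\big\{\Phi(\tau,\mathbb E\,q(\theta,\tau,x))+\mathbb E\,c(\theta,\tau,x)\big\},$$

where $\theta\sim F$ and $x\sim\pi(\cdot|\theta)$.

A *posted contract* draws a common state $\omega$ from a finite set, independently of the reports, and uses a deadline $\tau_\omega$. Each user then independently receives a lottery over $(x,r)$ that depends only on $\omega$ and his own report. Let $w_{\rm pri}$ be the infimum of

$$\mathbb E\,\Phi(\tau_\omega,\mathbb E[q\mid\omega])+\mathbb E[\alpha r]$$

over posted contracts that are IR and incentive compatible.

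**Lemma 1.** *The server's minimum cost tends to $w_{\rm com}$ under complete information, and to $w_{\rm pri}$ without a census. For every noise level,*

$$w_{\rm com}\le\liminf W_N^B\le\limsup W_N^D\le w_{\rm pri}.$$

Appendix I proves Lemma 1. A census can thus save at most $w_{\rm pri}-w_{\rm com}$.

### B. Accurate Census Scenario

**Definition 2.** A *locator* is a sequence of estimators $\ell_N(V)$ with $\ell_N(V)-\theta_i\to0$ in probability. A *verifier* is a sequence of tests of $V$, one for each claim $\ell\in\Theta$, together with positive radii $r_N,r_N'\to0$. Uniformly in $\theta$ and $\ell$, the test must pass with $P_\theta$-probability $1-o(1)$ if $|\theta-\ell|\le r_N$, and with probability $o(1)$ if $|\theta-\ell|\ge r'_N$.

**Lemma 2.** *If a locator exists, then $W_N^D\to w_{\rm com}$. If a verifier exists, then $W_N^B\to w_{\rm com}$. In both cases, the mechanisms pay nonnegative rewards and never give a truthful user a negative payoff.*

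Appendix II constructs the mechanisms.

### C. Inaccurate Census Scenario

**Lemma 3.**

1. *If $\iint\mathrm{TV}(P_\theta,P_{\theta'})\,dF\,dF\to0$, then $W_N^B\to w_{\rm pri}$.*
2. *If $\mathrm{TV}(P_A,P_B)\to0$ for all fixed sets $A,B$ of positive measure, then $W_N^D\to w_{\rm pri}$.*

Appendix I proves Lemma 3. The second hypothesis is much weaker than the first. It can hold even when any two given types are easy to tell apart, and this is the source of the separation below.

## IV. Noise Thresholds for Multi-Dimensional Types

### A. Locating, Verifying, and Hiding a User

Put $K_0=f_+^{-1}(\int\sqrt\kappa)^{-2}$. This is positive by Cauchy–Schwarz and the moment condition.

**Proposition 1.** *A locator exists if $N\sigma^2\to0$ or $\limsup N\sigma^d<K_0$. For $d=2$, a verifier exists if $N\sigma^2=o(\log N)$.*

Appendix III proves Proposition 1.

For the converse, we pass to the torus $\mathbb T=(\mathbb Z/M)^d$. Each edge $e$ carries a pile $A_{e,w}$ at each of its two endpoints $w$, and all piles are independent $\mathrm{Poisson}(\lambda)$. Set

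$$n_e=\sum_{w\in e}A_{e,w},\qquad S_w=\sum_{e\ni w}A_{e,w}.$$

Here $n$ counts the other users' types and $S$ counts their records. Let $R_a$ be the law of $(n,S+\mathbf 1_a)$, in which the remaining user's record is at $a$.

**Lemma 4.** *Fix an integer $b\ge3$. For small $\sigma$, there are a power $M\asymp1/\sigma$ of $b$, an intensity $\lambda\asymp N\sigma^d$, a Markov kernel $\mathcal K$, and probability vectors $\mu_\theta$ on $\mathbb T$ such that*

$$\int\mathrm{TV}\Big(P_\theta,\sum_a\mu_\theta(a)\,\mathcal KR_a\Big)dF\le C(\sigma+\lambda^{-1/2}),\qquad \int\mu_\theta(a)\,dF\le CM^{-d}.$$

Appendix IV proves Lemma 4 and the next proposition.

### B. Dimensions Other Than Two

**Proposition 2.** *For all $a,a'$, the distance $\mathrm{TV}(R_a,R_{a'})$ is at most $C\sqrt{M/\lambda}$ if $d=1$, and at most $C/\sqrt\lambda$ if $d\ge3$.*

**Theorem 1.** *Let $d\neq2$ and $\sigma^*=N^{-1/\max\{d,2\}}$.*

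1. *If $\sigma/\sigma^*\to0$, then $W_N^B,W_N^D\to w_{\rm com}$. For $d\ge3$, it suffices that $\limsup N\sigma^d<K_0$.*
2. *If $\sigma/\sigma^*\to\infty$, then $W_N^B,W_N^D\to w_{\rm pri}$.*

*Proof.* In the first case, apply Proposition 1 and Lemma 2. In the second, Lemma 4 and Proposition 2 give the hypothesis of Lemma 3(1). Lemma 1 supplies the remaining inequalities. ∎

### C. Two Dimensions

Let $\mathcal E$ be the edge set of $\mathbb T$. Distances are in the maximum norm, and an edge or unit square is located at its lower-left vertex.

**Theorem 2 (Gaussian comparison).** *There is an absolute integer $b$ with the following property. Let $d=2$, $M=b^K$ with $K\ge1$, and $v=\lambda/40$. There are vectors $\psi_a\in\mathbb R^{\mathcal E}$ with*

$$|\psi_a(e)|\le\frac{C}{1+\mathrm{dist}(a,e)}\tag{1}$$

*and a single Markov kernel $\mathcal G$ such that, for every $a\in\mathbb T$,*

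$$\mathrm{TV}\big(R_a,\ \mathcal G\,\mathcal N(\psi_a,v\,\mathrm{Id})\big)\le Ce^{-\eta\lambda}\log M.\tag{2}$$

Appendix V proves Theorem 2. It leads to our main result.

**Theorem 3.** *Let $d=2$. There is a constant $K_1$, depending only on $f$ and $\kappa$, such that:*

1. *$W_N^B\to w_{\rm com}$ if $N\sigma^2/\log N\to0$, and $W_N^B\to w_{\rm pri}$ if $N\sigma^2/\log N\to\infty$.*
2. *$W_N^D\to w_{\rm com}$ if $\limsup N\sigma^2<K_0$, and $W_N^D\to w_{\rm pri}$ if $N\sigma^2\ge K_1\log\log N$.*

*In particular, if $K_1\log\log N\le N\sigma^2=o(\log N)$, then $W_N^B\to w_{\rm com}$ and $W_N^D\to w_{\rm pri}$.*

*Proof.* Both limits equal to $w_{\rm com}$ follow from Proposition 1 and Lemma 2.

Suppose $N\sigma^2\ge K_1\log\log N$. Then $\lambda\to\infty$ and $M\le C\sqrt N$, so the error in (2) vanishes if $K_1$ is large. Summing (1) over the plane torus gives

$$\langle\psi_a,\psi_{a'}\rangle\le C\log\frac{2M}{1+\mathrm{dist}(a,a')}.\tag{3}$$

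Any two of the Gaussian laws are therefore within total variation $C\sqrt{\log M/v}$. This vanishes if $N\sigma^2/\log N\to\infty$, and Lemmas 4 and 3(1) complete part 1.

For part 2, fix $A$ with $F(A)>0$, and let $\mu$ be the average of $\mu_\theta$ given $\theta\in A$. Then $\mu(a)\le CM^{-2}/F(A)$. The $\chi^2$-divergence of $\sum_a\mu(a)\mathcal N(\psi_a,v\,\mathrm{Id})$ from $\mathcal N(0,v\,\mathrm{Id})$ equals

$$\sum_{a,a'}\mu(a)\mu(a')\big(e^{\langle\psi_a,\psi_{a'}\rangle/v}-1\big)\le\frac Cv\sum_{a,a'}\frac{\mu(a)\mu(a')\,M}{1+\mathrm{dist}(a,a')}\le\frac{C}{vF(A)^2}.$$

The first inequality uses (3) and $y^s-1\le sy$ for $y\ge1$ and $0\le s\le1$. Hence every $P_A$ is within $o(1)$ of the same law $\mathcal K\mathcal G\,\mathcal N(0,v\,\mathrm{Id})$, and Lemma 3(2) applies. ∎

The intuition is that a user leaves a faint trace at each of about $\log M$ distance scales. Once he names a location, the server can add up these traces and check him. Without that hint, it must search $M^2$ locations, and the noise at some of them exceeds the trace. A Bayesian mechanism can use the check. A dominant-strategy mechanism must in effect fix the user's menu before hearing his report.

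## V. Example and Discussion

### A. An Example

Let cost and delay be independent and uniform on $[0,1]$. There is one non-idle task, the deadline is $1/2$, and $\Phi$ is one minus the fraction of users who deliver that task.

Under complete information, every user who can meet the deadline works at cost, so $w_{\rm com}=3/4$. With the prior alone, the posted reward $1/2$ is optimal [24], so $w_{\rm pri}=7/8$. At $\sigma=N^{-1/2}(\log N)^{1/4}$, Theorem 3 gives $W_N^B\to3/4$ and $W_N^D\to7/8$.

### B. Discussion on Implementation

*Rounding differs from noise.* Suppose records are rounded to a grid of vanishing mesh. Removing the other users' rounded reports then gives a locator, however slowly the mesh shrinks. Independent noise of the same size can erase the whole gain.

*The threshold has a geometric meaning.* In every dimension, the Bayesian threshold has the order of the optimal matching distance between two samples of size $N$. For $d=2$, this is the Ajtai–Komlós–Tusnády rate [25].

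*Scope.* The results are asymptotic, and the constants are not optimized. The lower bounds use bounded rewards. They remain valid for a public census, which only tightens the constraints. The verifier mechanism keeps the census private, and truthful reporting need not be its only equilibrium.

## VI. Conclusion

A noisy census connects weakly and strongly incomplete information through a sharp threshold that depends on the dimension of the types. With two private parameters, such as cost and delay, it also depends on the solution concept. We leave open whether $N\sigma^2\to\infty$ already makes the census worthless for dominant-strategy mechanisms when $d=2$.

## Appendix I. Proofs of Lemmas 1 and 3

*Upper bounds.* An incentive compatible posted contract is DSIC. By the law of large numbers given $\omega$, its cost converges to the expression defining $w_{\rm pri}$. Under complete information, draw tasks from $\pi$, idle those users with $\alpha=0$, and reimburse costs. This approaches $w_{\rm com}$.

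*A limiting contract.* Take any sequence of IR mechanisms, and pass to a subsequence along which the cost converges. Fix $\varepsilon>0$. Partition $[0,1]^D$ into finitely many boxes on whose closures each $\Phi(\tau,\cdot)$ varies by at most $\varepsilon$. Let $\omega\in\Omega$ record the deadline and the box containing the average contribution $\bar q$, computed from the reported types. Under truthful reporting, put

$$p^N_{\omega,x}(\theta)=\frac1N\sum_i\mathbb P(\omega,x_i=x\mid\theta_i=\theta),\qquad \varrho^N_{\omega,x}(\theta)=\frac1N\sum_i\mathbb E[r_i\mathbf 1\{\omega,x_i=x\}\mid\theta_i=\theta].$$

Write $m_N=(p^N,\varrho^N)$ and

$$U(\theta,m)=\sum_{\omega,x}\big[\alpha(\theta,\tau_\omega,x)\varrho_{\omega,x}-c(\theta,\tau_\omega,x)p_{\omega,x}\big].$$

Along a further subsequence, $m_N\to m=(p,\varrho)$ weak-* in $L^\infty(F)$, and the law of $\omega$ converges to some $\bar p$. Almost everywhere, $p$ is a probability vector, $|\varrho|\le\bar rp$, and $U(\theta,m(\theta))\ge0$.

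The types are independent, so $\sum_iI(\omega;\theta_i)\le\log|\Omega|$. Pinsker's inequality then gives $\sum_xp_{\omega,x}(\theta)=\bar p_\omega$ almost everywhere. Thus $m$ describes a posted contract: draw $\omega\sim\bar p$, choose $x$ with probability $p_{\omega,x}/\bar p_\omega$, and pay $\varrho_{\omega,x}/p_{\omega,x}$.

Since $\int\sum_xq\,p^N_{\omega,x}\,dF=\mathbb E[\bar q\,\mathbf 1_\omega]$, this contract's mean contribution given $\omega$ lies in the closed box of $\omega$. Expected payments also converge. Its value therefore exceeds the limiting cost by at most $\varepsilon$. By IR, its expected payment covers the expected training cost, so its value is at least $w_{\rm com}$. This proves the lower bound $w_{\rm com}$, including under complete information.

*Incentives in the limit.* Suppose that for all sets $A,B$ of positive measure,

$$\limsup_N\int_A\int_B\big[U(\theta,m_N(\theta'))-U(\theta,m_N(\theta))\big]dF(\theta')\,dF(\theta)\le0.\tag{4}$$

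Then $U(\theta,m(\theta'))\le U(\theta,m(\theta))$ for almost every pair. So for almost every $\theta$, the point $m(\theta)$ maximizes $U(\theta,\cdot)$ over the compact set formed by the essential range of $m$ and the unpaid idle option. Give each remaining type a measurably chosen maximizer. The resulting posted contract is feasible and has the same value. The limiting cost is thus at least $w_{\rm pri}-\varepsilon$, and it remains to check (4).

For a BIC mechanism, $U(\theta,m_N(\theta'))$ is the payoff of type $\theta$ from reporting $\theta'$, computed under $P_{\theta'}$ instead of $P_\theta$. The integrand in (4) is therefore at most $2(\bar r+1)\mathrm{TV}(P_\theta,P_{\theta'})$. This proves Lemma 3(1). It also covers the no-census claim of Lemma 1, where all $P_\theta$ coincide.

For a DSIC mechanism, let $H_i(\theta,V)$ be the best payoff of type $\theta$ over all reports, given $V$. Truth attains it, so the integrand is at most the average over $i$ of

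$$\mathbb E_{P_{\theta'}}H_i(\theta,V)-\mathbb E_{P_\theta}H_i(\theta,V).$$

Partition $A$, up to a null set, into finitely many sets $A_l$ of positive measure on which $\alpha$ is constant and $c$ varies by at most $\varepsilon'$, for every $(\tau,x)$. On each $A_l$, the function $H_i(\cdot,V)$ varies by at most $\varepsilon'$. The integral in (4) is then at most $2\varepsilon'+2(\bar r+1)\max_l\mathrm{TV}(P_{A_l},P_B)$. This proves Lemma 3(2). ∎

## Appendix II. Proof of Lemma 2

Fix $0<\varepsilon<1/2$. Choose $\tau$ and $\pi$ with value at most $w_{\rm com}+\varepsilon$. By $L^1$ approximation, we may take $\pi$ continuous in $\theta$.

An *offer at $\ell$* draws $x\sim\pi(\cdot|\ell)$. It then assigns whichever of

$$(x,\ c(\ell,\tau,x)+2\varepsilon)\qquad\text{and}\qquad(0,\varepsilon)$$

the reported type prefers. A truthful type $\theta$ gets an expected payoff $H(\theta,\ell)\in[\varepsilon,2]$. By uniform continuity, $H(\theta,\ell)-H(\theta,\theta)\to0$ uniformly as $|\ell-\theta|\to0$.

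Suppose that, with probability tending to one, each user receives an offer at a point within $o(1)$ of his type. Couple his task with one drawn from $\pi(\cdot|\theta_i)$, using independent randomness for different users. With probability tending to one, the two tasks agree and he takes the first option whenever $\alpha=1$. The law of large numbers bounds the limiting cost by $w_{\rm com}+3\varepsilon$.

*With a locator,* compute it from $Y$ and the others' reports, project it onto $\Theta$, and make the offer there. A user's report affects only his choice between the two options, so the mechanism is DSIC.

*With a verifier,* let $p(\theta,\ell)$ be the passing probability, and fix a finite $r_N$-net of $\Theta$. For a report $\theta$, choose the claim $\ell$ in the net that maximizes $p(\theta,\ell)H(\theta,\ell)$. Test it against $Y$ and the others' reports. Make the offer at $\ell$ if it passes, and assign $(0,0)$ otherwise.

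The mechanism optimizes both the claim and the choice on the user's behalf, so it is BIC. The nearest net point yields at least $H(\theta,\theta)-o(1)\ge\varepsilon-o(1)$, whereas claims at distance at least $r_N'$ yield $o(1)$. The chosen claim is therefore within $r'_N$ of $\theta$. It has $H(\theta,\ell)=H(\theta,\theta)+o(1)$, so its passing probability must tend to one. ∎

## Appendix III. Proof of Proposition 1

Take $i=1$. The estimator $\sum_{y\in Y}y-\sum_{j\ne1}\theta_j-N\sigma\mathbb EZ$ has mean squared error $O(N\sigma^2)$. This handles the case $N\sigma^2\to0$.

Next, let $\kappa_\sigma$ be the density of $\sigma Z$. Assign distinct records to users $2,\dots,N$ so as to maximize the likelihood, and output the leftover record. If it is not $y_1$, there are distinct users $j_0=1,j_1,\dots,j_k$ such that $j_l$ receives $y_{j_{l-1}}$ and $y_{j_k}$ is left over. By optimality,

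$$\prod_{l=1}^k\frac{\kappa_\sigma(y_{j_{l-1}}-\theta_{j_l})}{\kappa_\sigma(y_{j_l}-\theta_{j_l})}\ge1.$$

Bound the indicator of this event by the square root of the product. Integrate, and sum over at most $N^k$ sequences. For any $s>0$, the output is farther than $s$ from $y_1$ with probability at most

$$\sum_{k\ge1}\Big(\frac{N\sigma^d}{K_0}\Big)^k\,\mathbb P\Big(\sigma\Big|\sum_{l=1}^k(\zeta_l-\zeta_l')\Big|>s\Big),$$

where the $\zeta_l,\zeta'_l$ are independent with density proportional to $\sqrt\kappa$. If $\limsup N\sigma^d<K_0$, this tends to zero by dominated convergence.

Finally, let $d=2$, $r_0=N^{-1/4}$, and $r_1=N^{-1/8}$. Let $g(y)$ equal $1$ for $|y-\ell|\le r_0$, equal $0$ for $|y-\ell|\ge r_1$, and be linear in $\log|y-\ell|$ in between. Then $\int|\nabla g|^2=16\pi/\log N$. Pass the claim $\ell$ if

$$\sum_{y\in Y}g(y)-\sum_{j\ne1}\mathbb E_Z\,g(\theta_j+\sigma Z)>\tfrac12.$$

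The left side is $g(y_1)$ plus an independent centered variable of variance at most

$$Nf_+\,\mathbb E\int\big(g(\theta+\sigma Z)-g(\theta)\big)^2d\theta\le Nf_+\sigma^2\,\mathbb E|Z|^2\int|\nabla g|^2=o(1).$$

Since $\sigma=o(r_0)$, this is a verifier with radii $r_0/2$ and $2r_1$. ∎

## Appendix IV. Proofs of Lemma 4 and Proposition 2

### A. Reduction to the Torus

Replace the other users by a $\mathrm{Poisson}(N/2)$ number of users. The original view can be simulated by adding fresh users and ordering the types at random. This fails only if the Poisson number exceeds $N-1$, which has probability at most $Ce^{-\eta N}$. The pairs $(\theta_j,y_j)$ now form a Poisson process of intensity $\frac N2f(\theta)\kappa_\sigma(y-\theta)$.

Let $M$ be the least power of $b$ with $M\ge3/(\rho\sigma)$, and cut $\Theta$ into $M^d$ equal cells. In each coordinate, list the even indices upward and then the odd indices downward. This labels the cells by $\mathbb T$ so that points in adjacent cells are within $3/M\le\rho\sigma$ of each other.

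For each edge $e$ and endpoint $w$, form a Poisson process of total mass $\lambda$. Its types are uniform on the two cells of $e$, and its records are independently uniform on cell $w$. The combined intensity is at most $d\lambda M^{2d}$. With

$$\lambda=\frac{Nf_-\kappa_0}{2d\,\sigma^dM^{2d}},$$

the full process is the superposition of these processes and an independent remainder.

If user 1's record is uniform on cell $a$, the view can be generated from $(n,S+\mathbf 1_a)$ by drawing uniform points and adding the remainder. Together with the fresh users, this defines $\mathcal K$.

Let $p_a$ be the probability that $\theta+\sigma Z$ lies in cell $a$. Given this event, the record has a density $g\le C/p_a$ relative to the uniform law on the cell. After it is shuffled with $S_a$ uniform points, the likelihood ratio is the average of $g$ over $S_a+1$ points. Its variance is at most $C/(p_a(S_a+1))$, and $\mathbb E(S_a+1)^{-1}\le1/\lambda$. Making the record uniform on its cell thus costs at most

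$$C\lambda^{-1/2}\sum_a\sqrt{p_a}\le C\lambda^{-1/2}.$$

The last step is Cauchy–Schwarz with weights $(1+\mathrm{dist}(\theta,\text{cell }a)/\sigma)^{d+1}$.

Define $\mu_\theta$ by spreading the missing mass $1-\sum_ap_a$ uniformly over $\mathbb T$. This mass averages to $O(\sigma)$ under $F$. The unconditional density of a record is at most $f_+$, which gives the second bound of Lemma 4. ∎

### B. Hiding a Chain of Users

Let $\gamma$ be a random self-avoiding path from $a$ to $a'$, independent of the piles. Form $A^+$ by adding one to the pile at the head of each edge of $\gamma$. Form $A^-$ by adding one at each tail. The two arrays have the same $n$, and

$$S(A^+)+\mathbf 1_a=S(A^-)+\mathbf 1_{a'}.$$

Adding one to a Poisson pile has likelihood ratio $A_{e,w}/\lambda$, with mean $1$ and second moment $1+1/\lambda$. Compare each of $A^\pm$ with $A$ in $\chi^2$-divergence. For an independent copy $\gamma'$ of $\gamma$, we get

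$$\mathrm{TV}(R_a,R_{a'})^2\le\mathbb E(1+1/\lambda)^{|\gamma\cap\gamma'|}-1,\tag{5}$$

where common edges are counted. For $d=1$, a fixed path proves the claim.

For $d\ge3$, the triangle inequality and symmetry let us assume $a'=a+me_1$ with $1\le m\le M/2$. Let $h_{j,k}(s)=(1-|2^{-j}s-k|)_+$ for integers $j\ge0$ and $k$. Set

$$X(s)=\frac1{16}\sum_{j,k}2^{3j/4}\xi_{j,k}\,h_{j,k}(s),$$

where the sum is over hats supported in $[0,m]$ and the $\xi_{j,k}$ are independent and uniform on $[0,1]^2$. Each coordinate of $X$ is $\frac12$-Lipschitz and vanishes at $0$ and $m$.

Let $\gamma$ visit the points $a+(s,\lfloor X(s)\rfloor,0,\dots,0)$ for $s=0,\dots,m$, changing coordinates in order. Each step uses at most three edges. Hence $|\gamma\cap\gamma'|\le3\sum_{s=1}^mI_s$, where $I_s$ indicates $\|X(s)-X'(s)\|_\infty\le3$.

Take $0=s_0<s_1<\dots<s_k\le m/2$, with gaps $g_l=s_l-s_{l-1}$. For each $g_l\ge2$, select the hat of scale $g_l/4<2^j\le g_l/2$ centered nearest to $s_l$. It is supported in $[0,m]$, is at least $1/2$ at $s_l$, and vanishes at all earlier $s_{l'}$. Condition on $X'$ and the unselected coefficients, and reveal the selected ones in order. This gives

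$$\mathbb P(I_{s_1}=\dots=I_{s_k}=1)\le\prod_lCg_l^{-3/2}.$$

Expanding the product $\prod_{s\le m/2}(1+zI_s)$ shows that its mean is at most $\sum_{k\ge0}(Cz)^k$. The mirrored argument handles $m/2<s<m$, and $s=m$ contributes a factor at most $(1+1/\lambda)^3$ to (5). By Cauchy–Schwarz with $1+z=(1+1/\lambda)^6$, the right side of (5) is $O(1/\lambda)$ for large $\lambda$. For bounded $\lambda$ the claim is trivial. ∎

## Appendix V. Proof of Theorem 2

We may assume that $\lambda$ is large. Part A writes each edge count as a rounded Gaussian, up to rare failures. Part B constructs a phase that tolerates such failures. Part C uses this phase to move a record.

Orient edges in the positive coordinate directions. For a vertex function $h$, let $\nabla h$ be head minus tail, and define $\partial$ by $\langle\partial j,h\rangle=\langle j,\nabla h\rangle$. For an edge field $u$, let $du(p)$ be its circulation around the unit square $p$. The sign $\equiv$ means equality modulo $2\pi$.

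### A. A Single Edge

Let $n\sim\mathrm{Poisson}(2\lambda)$ and, given $n$, let $J\sim\mathrm{Bin}(n,1/2)$. Let $\varphi_v$ be the $\mathcal N(0,v)$ density, and let $g_x(k)\propto\varphi_v(k-x)$ be a probability law on $\mathbb Z$. By Poisson summation, $\sum_k\varphi_v(k-x)=1+O(e^{-\eta v})$, and its derivative in $x$ is $O(e^{-\eta v})$.

**Lemma 5.** *There is a real variable $W$, jointly distributed with $n$, with the following property. If $X\sim\mathcal N(0,v)$ is independent of $(n,W)$ and $I\sim g_{W+X}$, then the laws of $(n,I)$ and $(n,J)$ are within $Ce^{-\eta\lambda}$ in total variation.*

*Proof.* We may condition on $\lambda\le n\le4\lambda$ and set $W=0$ otherwise. Put $\Lambda(\zeta)=n\log\cosh(\zeta/2)-v\zeta^2$, so that $e^\Lambda$ is entire, and let

$$\nu(w)=\frac1{2\pi}\int_{-\pi}^\pi e^{\Lambda(it)-itw}\,dt.$$

Fourier inversion gives $(\varphi_{2v}*\nu)(k-n/2)=\mathbb P(J=k\mid n)$.

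Move the contour to $\mathrm{Re}\,\zeta=s$, where $|s|\le1$ and $sw\ge0$. The horizontal sides contribute at most $(\sinh\frac12)^ne^{v\pi^2}\le0.7^n$. The identity $|\cosh\frac{s+it}2|^2=\cosh^2\frac s2-\sin^2\frac t2$ gives

$$|e^{\Lambda(s+it)-\Lambda(s)}|\le e^{-nt^2/100}\qquad(|t|\le\pi).$$

Also $n/8\le\Lambda''(s)\le n/4$.

If $|w|\le w_0:=\Lambda'(1)$, choose $s$ with $\Lambda'(s)=w$. The vertical integral is real. By Laplace's method, it equals $(1+o(1))e^{\Lambda(s)-sw}\sqrt{2\pi/\Lambda''(s)}$ uniformly in $s$, and so is positive. Thus $\nu(w)\ge-0.7^n$.

If $|w|>w_0$, choose $s=\pm1$. Since $\Lambda(1)-\Lambda'(1)\le-n/16$, we get $|\nu(w)|\le Ce^{-\eta n}$.

So $\nu$ is uniformly within $Ce^{-\eta n}$ of $\nu_0=\nu_+\mathbf 1_{[-w_0,w_0]}$, where $0\le\nu_0\le1$ and $w_0\le n/4$. Sum the resulting error over $0\le k\le n$, and use Gaussian tails for the other $k$. This shows that $(\varphi_{2v}*\nu_0)(\cdot-n/2)$ is within $Ce^{-\eta n}$ of the binomial law in $\ell^1$. In particular, $\int\nu_0=1+O(e^{-\eta n})$. Give $W-n/2$ the density proportional to $\nu_0$, and use $\varphi_{2v}=\varphi_v*\varphi_v$. ∎

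### B. A Covariant Phase That Is Nearly Linear

Fix a vertex $o$.

**Lemma 6.** *For a large absolute $b$, there are vectors $\psi_a$ satisfying (1) and measurable functions $G_a:\mathbb R^{\mathcal E}\to\mathbb C$ with $|G_a|=1$ such that:*

1. *If $t'\equiv t+\nabla h$, then $G_a(t')=e^{i(h(a)-h(o))}G_a(t)$.*
2. *Let the $t_e$ be i.i.d. with an even density on $[-\pi,\pi]$, whose law is within $Ce^{-\eta v}$ of $\mathcal N(0,1/(4v))$ in total variation. Then*

$$\big\|G_a(t)-e^{i\langle\psi_a-\psi_o,t\rangle}\big\|_{L^2}\le CKe^{-\eta v}.$$

*Proof.* In this proof, only constants written $C_b$ depend on $b\ge1000$.

*Step 1: correcting isolated errors.* Let $u$ be a real edge field on a torus of side at least $b$, and put $\varepsilon=10^{-3}$. Call $e$ *large* if $|u_e|>\varepsilon$, and set $u_e^\sharp=|u_e|\mathbf 1\{e\text{ large}\}$.

Let $\beta(p)\in(-\pi,\pi]$ be congruent to $du(p)$. Let $\mathcal B(p)$ be the $21\times21$ box of squares centered at $p$. Call $p$ *visible* if $|\beta(p)|>4\varepsilon$. Call it a *leader* if it is the lexicographically first visible square in $\mathcal B(p)$.

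Define $\hat\beta=\beta$ away from leaders. At a leader $p$, subtract from $\beta(p)$ the multiple of $2\pi$ nearest to $\sum_{\mathcal B(p)}\beta$, breaking ties toward zero. Then $\hat\beta$ is bounded and depends only on $du$ modulo $2\pi$. The integer field

$$z=(du-\hat\beta)/2\pi$$

vanishes on squares without a large edge, and satisfies $|z(p)|\le C\sum_{e\in p}u_e^\sharp$.

A *lone cluster* is a nonempty set of large edges of diameter at most $8$, with no other large edge within distance $100$. Let $\mathcal P$ be the set of squares having an edge in such a cluster. We claim that $\sum_{\mathcal P}z=0$.

For every $p\in\mathcal P$, the box $\mathcal B(p)$ contains $\mathcal P$. Its other squares and its boundary have no large edge. Hence $|\sum_{\mathcal B(p)}du|\le84\varepsilon$. If $\mathcal P$ has a visible square, it has exactly one leader $p$, and $|\sum_{\mathcal B(p)}\hat\beta|\le\pi$. Otherwise this sum is at most $1764\varepsilon<\pi$ in absolute value, for any $p\in\mathcal P$. In both cases, the integer $\sum_{\mathcal P}z$ has absolute value below one, proving the claim.

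For each lone cluster, route the values $z(p)$, $p\in\mathcal P$, to one square of $\mathcal P$ along shortest dual paths that depend only on the cluster. This gives an integer edge field $m$ such that $dm=z$ on these sets $\mathcal P$ and $dm=0$ elsewhere. Put $z'=z-dm$.

The fields $m$ and $z'$ depend on $u$ only within distance $200$. Moreover, $|m_e|$ is at most $C$ times the sum of $u^\sharp$ within that distance.

Call a large edge *crowded* if another large edge lies at a distance in $(4,104]$ from it. Every large edge outside the lone clusters is crowded. Thus $z'$ is supported on squares with a crowded edge.

*Step 2: one change of scale.* Divide the torus into $b\times b$ blocks $B$ with lower-left corners $y_B$. The blocks are the vertices of a coarser torus. Write $u[x,y]$ for the sum of $u$ along the short path from $x$ to $y$ that moves horizontally and then vertically. For a coarse edge $E$ from $B$ to $B'=B+be_i$, define

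$$Qu(E)=b^{-2}\sum_{x\in B}u[x,x+be_i],\qquad Lu(B)=b^{-2}\sum_{x\in B}u[x,y_B].$$

The linear functional $Qu(E)+\nabla Lu(E)-u[y_B,y_{B'}]$ is supported in the rectangle $B\cup B'$ and vanishes on gradients. Hence there are weights $w_E$ on the squares of this rectangle, with $|w_E|\le C_b$, such that

$$Qu(E)+\nabla Lu(E)=u[y_B,y_{B'}]+\langle w_E,du\rangle.\tag{6}$$

Define the nonlinear map $\mathcal Ru(E)=u[y_B,y_{B'}]+\langle w_E,\hat\beta\rangle$. It is exactly covariant:

$$u'\equiv u+\nabla h\quad\Longrightarrow\quad\mathcal Ru'\equiv\mathcal Ru+\nabla(h\circ y).\tag{7}$$

Applying (6) to $u-2\pi m$ gives

$$\mathcal Ru\equiv Qu+\xi+\nabla L(u-2\pi m),\qquad \xi(E):=-2\pi Qm(E)-2\pi\langle w_E,z'\rangle.\tag{8}$$

The coefficients of $Q$ are at most $1/b$. With sums over the $O(b^2)$ edges within distance $200$ of $B\cup B'$, we obtain

$$|\xi(E)|\le\frac Cb\sum_eu^\sharp_e+C_b\sum_eu_e^\sharp\,\mathbf 1\{e\text{ crowded}\}.\tag{9}$$

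*Step 3: errors remain rare at every scale.* Set $u_0=t$ and $u_{k+1}=Qu_k+\xi_k$ for $k\le K-2$. Here $\xi_k$ and $m_k$ are computed from $u_k$. Then

$$u_k=Q^kt+\sum_{j<k}Q^{k-1-j}\xi_j.\tag{10}$$

We use three facts.

(a) An entry of $u_k$ or $\xi_{k-1}$ depends only on those $t_e$ in level-$k$ blocks within distance $2$ of it. This follows by induction, since $202\le b$. Entries more than $4$ apart are independent, and all entries at one level split into a bounded number of mutually independent classes.

(b) Each $\xi_k$ has mean zero. The construction is odd under $t\mapsto-t$ unless some $du_j(p)\equiv\pi$. That event is null, since $du_j(p)$ is a nonzero linear function of $t$ plus a term with countably many values.

(c) The operator $Q^l$ is $Q$ with $b$ replaced by $b^l$. Each row has at most $2b^{2l}$ nonzero coefficients, each at most $b^{-l}$. For a centered field $\xi$ with the dependence in (a), expanding fourth moments within each class gives

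$$\|Q^l\xi\|_4\le Cb^{-l/2}\|\xi\|_4+C\|\xi\|_2.\tag{11}$$

Here the norm of a field is the largest $L^p$ norm of an entry.

Couple $t$, independently on each edge, with a Gaussian field $g$ of variance $1/(4v)$ so that $\mathbb P(t_e\ne g_e)\le Ce^{-\eta v}$. Put $\delta=e^{-\eta'v}$ with $\eta'$ small. For large $v$, (11) and Gaussian tails give, for every $k$ and every entry,

$$\|Q^k(t-g)\|_4\le\tfrac18\delta^{1/4},\qquad 16\,\mathbb E\big[(Q^kg)^4\mathbf 1\{|Q^kg|>\varepsilon/2\}\big]\le\tfrac12\delta.$$

We may assume that $K\delta^{1/4}$ is below a small constant depending on $b$. Otherwise part 2 of the lemma is trivial.

We prove by induction that $\|u_k^\sharp\|_4^4\le\delta$. Suppose this holds at all levels $j<k$. The first four moments of $u_j^\sharp$ are then at most $C\delta$. By (a) and $b^2\delta\le1$, the first sum in (9) has fourth moment at most $Cb^2\delta$. Each term of the second sum has fourth moment at most $C\delta^2$, because crowding requires an independent large edge. Therefore

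$$\|\xi_j\|_4^4\le Cb^{-2}\delta+C_b\delta^2,\qquad\|\xi_j\|_2^2\le C_b\delta.$$

By (10) and (11),

$$\|u_k-Q^kt\|_4\le C(b^{-2}\delta+C_b\delta^2)^{1/4}+C_bK\delta^{1/2}\le\tfrac18\delta^{1/4}.\tag{12}$$

For the last inequality, we first fix $b$ large and then take $K\delta^{1/4}$ small. Hence $\|u_k-Q^kg\|_4\le\frac14\delta^{1/4}$. The pointwise bound

$$(u_k^\sharp)^4\le16(u_k-Q^kg)^4+16(Q^kg)^4\mathbf 1\{|Q^kg|>\varepsilon/2\}$$

closes the induction. The same argument with an empty sum covers $k=0$.

*Step 4: the phase.* Let $a_0=a$, and let $a_{k+1}$ be the block containing $a_k$. Define

$$\Gamma_a(t)=-\sum_{k<K}(\mathcal R^kt)[a_k,y_{a_{k+1}}],\qquad G_a=e^{i(\Gamma_a-\Gamma_o)}.$$

If $t'\equiv t+\nabla h$, then by (7) the change in $\Gamma_a$ telescopes, modulo $2\pi$, to $h(a)$ minus a term independent of $a$. This proves part 1.

Define $\psi_a$ by

$$\langle\psi_a,t\rangle=\sum_{k<K}\Big(LQ^kt(a_{k+1})-(Q^kt)[a_k,y_{a_{k+1}}]\Big).$$

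The $k$th term has coefficients at most $C_bb^{-k}$ and is supported within distance $b^{k+1}$ of $a$. This gives (1).

By (7) and (8), $\mathcal R^kt\equiv u_k+\nabla h_k$, where $h_0=0$ and $h_{k+1}=h_k\circ y+L(u_k-2\pi m_k)$. Telescoping again,

$$\Gamma_a(t)\equiv\sum_{k<K}\Big(L(u_k-2\pi m_k)(a_{k+1})-u_k[a_k,y_{a_{k+1}}]\Big)-h_K.$$

Level $K$ has a single vertex, so $h_K$ cancels in $\Gamma_a-\Gamma_o$. By (12) and $\|m_k\|_2\le C\delta^{1/2}$, the remaining sum differs from $\langle\psi_a,t\rangle$ by at most $C_bK\delta^{1/4}$ in $L^2$. This proves part 2. ∎

### C. Moving a Record by Duality

Let $J_e$ be the pile at the head of $e$. Then $S-\partial J$ is a function of $n$, so observing $R_a$ is equivalent to observing $(n,\partial J+\mathbf 1_a)$.

*One edge.* By Lemma 5 and maximal coupling, there is a kernel $T_n(j|k)$ that turns $I$ into $J$ with exactly the right law given $n$, and with $\mathbb P(J\ne I)\le Ce^{-\eta\lambda}$. Given $n$ and $x\in\mathbb R$, define unit vectors in $\ell^2(\mathbb Z^2)$:

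$$\Psi_x(j,l)=\sqrt{g_x(j-l)\,T_n(j|j-l)},\qquad\Psi^\circ_x(j,l)=\sqrt{g_x(j)}\,\mathbf 1\{l=0\}.$$

Take Fourier transforms in $j$, writing $\hat\Psi(t,l)=(2\pi)^{-1/2}\sum_j\Psi(j,l)e^{ijt}$ for $t\in[-\pi,\pi]$. Poisson summation gives

$$\hat\Psi^\circ_x(t,0)=(2v/\pi)^{1/4}e^{ixt-vt^2}+O(e^{-\eta v}),\tag{13}$$

uniformly, and the $x$-derivative of the error obeys the same bound.

Put $\epsilon_n(x)=\sum_kg_x(k)(1-T_n(k|k))$. Then

$$\|\Psi_x-\Psi_x^\circ\|^2\le2\epsilon_n(x),\qquad\Big\|\frac{d}{dx}(\Psi_x-\Psi^\circ_x)\Big\|^2\le C\sqrt{\epsilon_n(x)}.$$

The second bound is Cauchy–Schwarz, since the score of $g_x$ has bounded fourth moment.

We have $\mathbb E\,\epsilon_n(W+X)=\mathbb P(J\ne I)$. A Gaussian change of measure and Cauchy–Schwarz give $\mathbb E\,\epsilon_n(W+X+s)\le Ce^{-\eta\lambda}$ for bounded $s$. With (13), this yields $\mathbb E\|(\frac d{dx}-it)\hat\Psi_x\|^2\le Ce^{-\eta\lambda}$ at $x=W+X+s$. Integrating the derivative of $r\mapsto e^{i(s-r)t}\hat\Psi_{W+X+r}$, we obtain for bounded $s$

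$$\mathbb E\big\|e^{ist}\hat\Psi_{W+X}-\hat\Psi_{W+X+s}\big\|^2\le Cs^2e^{-\eta\lambda}.\tag{14}$$

The density $\mathbb E\sum_l|\hat\Psi_{W+X}(t,l)|^2$ is even, because $\Psi$ is real. By (13) and the bound on $\Psi-\Psi^\circ$, it satisfies the hypothesis of Lemma 6(2).

*All edges.* Take independent copies $(n_e,W_e,X_e)$. For $x\in\mathbb R^{\mathcal E}$, let $\Psi_x$ now denote the tensor product over edges.

For an integer vertex function $k$, let $\Pi_k$ project onto sequences supported on $\{\partial j=k\}$. Every unit vector $\Psi$ has a *divergence law* $k\mapsto\|\Pi_k\Psi\|^2$. By Cauchy–Schwarz, the divergence laws of two unit vectors differ in total variation by at most the distance between the vectors. For $x=W+X$, the divergence law of $\Psi_x$ is the conditional law of $\partial J$ given $(n,W,X)$.

In Fourier variables, the range of $\Pi_k$ consists of the periodic functions with

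$$\hat\Psi(t+\nabla h,l)=e^{i\langle k,h\rangle}\hat\Psi(t,l)\quad\text{for all }h.$$

By Lemma 6(1), multiplication by $G_a$ is a unitary map from this range onto the range of $\Pi_{k+\mathbf 1_a-\mathbf 1_o}$. Hence the divergence law of $G_a\hat\Psi_x$ is *exactly* that of $\partial J+\mathbf 1_a-\mathbf 1_o$.

Put $\phi=\psi_a-\psi_o$. By (1), its entries are bounded and $\|\phi\|^2\le CK$. Lemma 6(2) gives

$$\mathbb E\big\|G_a\hat\Psi_x-e^{i\langle\phi,t\rangle}\hat\Psi_x\big\|^2\le CK^2e^{-\eta\lambda}.\tag{15}$$

Both $e^{i\langle\phi,t\rangle}\hat\Psi_x$ and $\hat\Psi_{x+\phi}$ are tensor products of unit vectors. The inner products $\gamma_e$ of their factors are real, since each factor is conjugated by $t\mapsto-t$. Using $1-\prod_e\gamma_e\le\sum_e(1-\gamma_e)$ and (14), we get

$$\mathbb E\big\|e^{i\langle\phi,t\rangle}\hat\Psi_x-\hat\Psi_{x+\phi}\big\|^2\le C\|\phi\|^2e^{-\eta\lambda}\le CKe^{-\eta\lambda}.\tag{16}$$

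We can now define $\mathcal G$. Given the observation $X+\psi_a$, draw $(n,W)$ independently and set $x'=W+(X+\psi_a)-\psi_o$. On each edge, draw $I'_e\sim g_{x'_e}$ and then $J'_e\sim T_{n_e}(\cdot|I'_e)$. Output $(n,\partial J'+\mathbf 1_o)$.

This procedure does not use $a$. Given $(n,W,X)$, the law of $\partial J'$ is the divergence law of $\Psi_{x+\phi}$. By (15) and (16), the output is within total variation $CKe^{-\eta\lambda}$ of $(n,\partial J+\mathbf 1_a)$. Since $K\le\log M$, this proves (2). ∎
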